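# Primal-dual multigrid methods without summable tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex problems $\min_x F(x)+E(x)+G(Kx)$, the primal-dual multigrid method of Guerra and Valkonen converges weakly, with an ergodic $O(1/N)$ gap, provided its line search tolerances are summable. We remove the tolerances by judging coarse corrections with a convex, computable gap function. The resulting method may accept any correction that does not increase this function. Its last iterate converges strongly, with a gap that is both $O(L/N^2+\|K\|/N)$ and $o(1/N)$, where $L$ is the Lipschitz factor of $\nabla E$. Successful corrections improve the bound, up to a linear rate. For the unmodified method, we weaken summability of the relative tolerance to square summability, and show that this is sharp.

## 1 Introduction

Primal-dual proximal splitting (PDPS) [4, 7, 23] is a standard first-order method for

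$$\min_{x\in X}\ J(x):=F(x)+E(x)+G(Kx),\tag{1.1}$$

where $F$, $E$ and $G$ are convex, $\nabla E$ is $L$-Lipschitz, and $K$ is linear. Its iterations are cheap, but finely discretized problems need many of them.

Multigrid methods try to save iterations by computing corrections on a coarser grid. In smooth optimization [16], and in forward-backward methods [1, 14], the objective tells whether a correction is useful. The PDPS does not decrease the objective monotonically, so it needs a different test.

Guerra and Valkonen [10] recently supplied one in their method PDMCC. Its line search involves tolerances $\varepsilon_k,\rho_k>0$. When these have finite sums $\varepsilon$ and $\rho$, their main theorem [10, §6.3] gives weak convergence of the iterates. It also bounds the Lagrangian gap between the averaged iterate $\tilde u^N$ and a primal-dual solution $\hat u$:

$$\mathcal G(\tilde u^N;\hat u)\le\frac{1+\varepsilon\prod_k(1+\varepsilon_k)}{2N}\big(\|u^0-\hat u\|_M^2+\rho\big).\tag{1.2}$$

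We recall the notation in Section 2. The hypothesis forces the corrections to have finite total length, and the more room they are given, the worse (1.2) becomes.

*We show that the tolerances can be dropped, and both conclusions strengthened, if fine steps and coarse corrections are judged by the same convex gap function.* The method is Algorithm 1.1. It keeps the PDPS on both grids, as well as the coherence condition of [10]. Besides the iterate $u^k$, it maintains an affine minorant $\psi^k$ of $E$, a centre $c^k$, and a weight $\beta_k$.

---

**Algorithm 1.1** (Primal-dual multigrid with gap descent)

**Require:** Data and a bound $B\ge\|K\|$ as in Assumption 2.1, a starting point $c^0$, and a trigger condition. Write $\Gamma_k$ and $v_k$ for the maps (3.1) and (3.2) with $(\beta,c)=(\beta_k,c^k)$.

Set $\beta_0:=2L+4B$ and $t_0:=1$. Compute $(u^0,\psi^0)$ by the PDPS step (3.6). For $k=0,1,\dots$:

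1. *Fine step.* Let $\alpha_k\in(0,1)$ solve $\alpha_k^2L+2\alpha_kB=(1-\alpha_k)\beta_k$. Compute $(u_+^k,\psi_+^k)$ from $(u^k,\psi^k)$ by the averaged PDPS step (3.5).
2. *Correction.* If the trigger condition holds, choose any admissible pair with
$$\Gamma_k(u^{k+1},\psi^{k+1})\le\Gamma_k(u_+^k,\psi_+^k),$$
for example as in Section 4. Otherwise set $(u^{k+1},\psi^{k+1}):=(u_+^k,\psi_+^k)$.
3. *Progress.* Pick $\eta_k\in[\alpha_k,1]$ with $\Gamma_k(u^{k+1},\psi^{k+1})\le(1-\eta_k)\Gamma_k(u^k,\psi^k)$. Set $\gamma_k:=\eta_k/8$ and $t_{k+1}:=t_k+\gamma_k$.
4. *Parameters.* With $\tilde c^k:=(1-\gamma_k)c^k+\gamma_kv_k(u^{k+1},\psi^{k+1})$, set
$$c^{k+1}:=\frac{t_k\tilde c^k+\gamma_kc^0}{t_{k+1}},\qquad\beta_{k+1}:=\frac{\beta_k}{1+\gamma_k}.$$

---

In Section 3 we introduce the merit function $\Gamma_k$ and show that $\eta_k=\alpha_k$ is always permitted. In Section 4 we show how the coarse algorithm of [10] decreases $\Gamma_k$.

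Section 5 contains our main result, Theorem 5.4. Whatever the corrections, $u^N$ converges strongly to the solution $\hat u$ nearest to $c^0$, and

$$\mathcal G(u^N;\hat u)\le3\Big(\frac{108B}{N_*}+\frac{961L}{N_*^2}\Big)\|c^0-\hat u\|^2,\qquad N_*:=\sum_{k<N}\frac{\eta_k}{\alpha_k}\ge N.\tag{1.3}$$

Thus an iteration with a successful correction counts as $\eta_k/\alpha_k$ fine steps. The gap is also $o(1/N)$, uniformly over bounded sets of comparison points. It converges linearly if the corrections remove a fixed fraction of the merit.

In Section 6 we return to the unmodified PDMCC. We extend its convergence theorem to square-summable $\varepsilon_k$, and show that it can diverge for every nonincreasing sequence that is not square summable. Some change of algorithm is therefore necessary to remove the tolerances.

Without corrections, several of these properties are known separately. The order $L/N^2+\|K\|/N$ was attained by Chen, Lan and Ouyang [5], and is optimal for first-order methods [18]. Faster rates are available under dual strong convexity [8]. A last-iterate $o(1/N)$ gap with weak convergence is obtained in [3]. Anchoring gives strong convergence [2, 11, 24] and $O(1/N)$ residuals [15]. General safeguards for splitting methods [19, 21] admit extra steps subject to norm or residual tests, and yield weak convergence. We know of no earlier primal-dual method that combines the optimal order, the little-$o$ rate and strong convergence under arbitrary descent corrections.

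Our tools have clear precedents. The merit function and the fine step derive from Nesterov's excessive gap technique [17] and its developments [9, 22]. The motion of the centre is a relaxed hybrid proximal extragradient step [20], combined with Halpern's anchoring [11]. He and Monteiro [13] paired the former with an accelerated inner solver. What we add is a single-loop coupling of centre and weight to the measured decrease. Its analysis, Lemma 5.1, uses nothing about a correction except that decrease.

## 2 Primal-dual proximal splitting

We first fix the notation, which follows [6, 10], and derive the one estimate on the PDPS that we need. For $u=(x,y)\in U:=X\times Y$, let $\bar G(u):=F(x)+G^*(y)$, $\bar E(u):=E(x)$, and $\Omega:=\operatorname{dom}\bar G$. Given step lengths $\tau,\sigma>0$, put

$$M:=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-K^*\\-K&\sigma^{-1}\mathrm{Id}\end{pmatrix},\quad\Xi:=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\quad\Lambda:=\begin{pmatrix}L\,\mathrm{Id}&0\\0&0\end{pmatrix}.$$

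For self-adjoint $A$ we write $\|u\|_A^2:=\langle Au,u\rangle$.

**Assumption 2.1.** The spaces $X$ and $Y$ are real Hilbert spaces. The functions $F$ and $G$ are proper, convex and lower semicontinuous, and $E:X\to\mathbb R$ is convex with $L$-Lipschitz gradient. The linear operator $K:X\to Y$ satisfies $\|K\|\le B$ with $B>0$. The solution set $\hat U:=(\partial\bar G+\nabla\bar E+\Xi)^{-1}(0)$ is nonempty.

This assumption is in force throughout. The linearization $\psi_z:=\bar E(z)+\langle\nabla\bar E(z),\cdot-z\rangle$ then satisfies

$$\psi_z\le\bar E\le\psi_z+\tfrac12\|\cdot-z\|_\Lambda^2.\tag{2.1}$$

For $w\in\Omega$, the Lagrangian gap is

$$\mathcal G(u;w):=[\bar G+\bar E](u)-[\bar G+\bar E](w)+\langle\Xi w,u\rangle.$$

It is convex and lower semicontinuous in $u$, and antisymmetric on $\Omega\times\Omega$. By Fermat's rule, $\hat u\in\Omega$ lies in $\hat U$ exactly when $\mathcal G(\cdot\,;\hat u)\ge0$, that is, when $\mathcal G(\hat u;w)\le0$ for all $w\in\Omega$. Hence $\hat U$ is closed and convex, and

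$$\limsup_k\mathcal G(u^k;w)\le0\ \ \forall w\in\Omega\quad\Longrightarrow\quad\text{all weak cluster points of }\{u^k\}\text{ lie in }\hat U.\tag{2.2}$$

For $\beta\ge0$ and $c\in U$, let $R:=\bar G+\frac\beta2\|\cdot-c\|^2$. This splits as $R(u)=R_X(x)+R_Y(y)$, and the proximal maps of the parts reduce to those of $F$ and $G^*$. Given $v=(x,y)$ and $\bar u=(\bar x,\bar y)$, the PDPS step $T(v,\bar u):=(x_+,y_+)$ is

$$x_+:=\operatorname{prox}_{\tau R_X}\big(x-\tau[\nabla E(\bar x)+K^*y]\big),\qquad y_+:=\operatorname{prox}_{\sigma R_Y}\big(y+\sigma K(2x_+-x)\big).$$

Equivalently, $v_+=T(v,\bar u)$ solves

$$0\in\partial R(v_+)+\nabla\bar E(\bar u)+\Xi v_++M(v_+-v).\tag{2.3}$$

**Lemma 2.2.** *For $v_+=T(v,\bar u)$ and all $w\in\Omega$,*

$$[R+\psi_{\bar u}](v_+)-[R+\psi_{\bar u}](w)+\langle\Xi w,v_+\rangle+\tfrac\beta2\|v_+-w\|^2\le\tfrac12\big(\|v-w\|_M^2-\|v_+-w\|_M^2-\|v_+-v\|_M^2\big).$$

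*Proof.* Test (2.3) with $v_+-w$ and use the $\beta$-strong convexity of $R$. Skew-adjointness gives $\langle\Xi v_+,v_+-w\rangle=\langle\Xi w,v_+\rangle$. The right-hand side of the claim equals $-\langle M(v_+-v),v_+-w\rangle$. ∎

## 3 Merit function

We define the merit function in Section 3.1, and show in Section 3.2 that an averaged PDPS step contracts it.

### 3.1 Basic definitions

Fix $\beta>0$ and $c\in U$. We call $(u,\psi)$ *admissible* if $u\in\Omega$ and $\psi$ is a continuous affine function with $\psi\le\bar E$. For such a pair, set

$$\Gamma(u,\psi):=\max_{w\in\Omega}\Theta(u,\psi;w),\qquad\Theta(u,\psi;w):=[R+\bar E](u)-[R+\psi](w)+\langle\Xi w,u\rangle.\tag{3.1}$$

Because $\psi$ replaces $\bar E$ at $w$, the maximizer is explicit:

$$v(u,\psi)=\operatorname{prox}_{\bar G/\beta}\big(c-\beta^{-1}[\nabla\psi+\Xi u]\big).\tag{3.2}$$

Strong concavity in $w$ gives

$$\Theta(u,\psi;w)\le\Gamma(u,\psi)-\tfrac\beta2\|w-v(u,\psi)\|^2.\tag{3.3}$$

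The next lemma relates $\Gamma$ to the gap, and controls a change of the parameters.

**Lemma 3.1.** *Let $(u,\psi)$ be admissible, $v:=v(u,\psi)$, and $a:=2\Gamma(u,\psi)/\beta$.*

*(i) We have $\|u-v\|^2\le a$.*

*(ii) For all $w\in\Omega$,*
$$\tfrac2\beta\mathcal G(u;w)+\|u-c\|^2+\|v-w\|^2\le a+\|c-w\|^2.$$

*(iii) Define $a'$ like $a$, for the same pair but with parameters $\beta'=\beta/(1+\gamma)$ and $c'$, where $\gamma\ge0$. Then*
$$a'\le(1+\gamma)\big(a-\|u-v\|^2\big)+\|u-c'+(1+\gamma)(c-v)\|^2.$$

*Proof.* Since $\psi\le\bar E$, we have $\Theta(u,\psi;w)\ge\mathcal G(u;w)+\frac\beta2(\|u-c\|^2-\|w-c\|^2)$. Thus (3.3) gives (ii), and the choice $w=u$ gives (i).

For (iii), put $z:=u-w$. For any $p\in U$ we have $\|u-p\|^2-\|w-p\|^2=2\langle u-p,z\rangle-\|z\|^2$. Using this with $p=c,c',v$, together with (3.3), we find that the function $\Theta'$ with the new parameters satisfies

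$$\Theta'(u,\psi;w)\le\tfrac\beta2\big(a-\|u-v\|^2\big)+\langle\beta(c-v)+\beta'(u-c'),z\rangle-\tfrac{\beta'}2\|z\|^2.$$

Maximize over $z\in U$ and multiply by $2/\beta'$. ∎

### 3.2 Descent in the fine grid

For $\alpha\in(0,1]$, let $T_\alpha$ be the PDPS step with $\tau=1/(\alpha L+B)$ and $\sigma=1/B$. Then $0\le\alpha\Lambda\le M\le(\alpha L+2B)\mathrm{Id}$. For $v_+=T_\alpha(v,\bar u)$, Lemma 2.2 therefore yields

$$[R+\psi_{\bar u}](v_+)-[R+\psi_{\bar u}](w)+\langle\Xi w,v_+\rangle+\tfrac\alpha2\|v_+-v\|_\Lambda^2\le\tfrac{\alpha L+2B}2\|v-w\|^2-\tfrac\beta2\|v_+-w\|^2.\tag{3.4}$$

The fine step from an admissible pair $(u,\psi)$ is

$$\begin{aligned}v&:=v(u,\psi),&\bar u&:=(1-\alpha)u+\alpha v,&v_+&:=T_\alpha(v,\bar u),\\u_+&:=(1-\alpha)u+\alpha v_+,&\psi_+&:=(1-\alpha)\psi+\alpha\psi_{\bar u}.\end{aligned}\tag{3.5}$$

The pair $(u_+,\psi_+)$ is again admissible.

**Lemma 3.2.** *If $\alpha^2L+2\alpha B=(1-\alpha)\beta$, then $\Gamma(u_+,\psi_+)\le(1-\alpha)\Gamma(u,\psi)$.*

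*Proof.* Since $u_+-\bar u=\alpha(v_+-v)$, (2.1) gives

$$\bar E(u_+)\le(1-\alpha)\bar E(u)+\alpha\psi_{\bar u}(v_+)+\tfrac{\alpha^2}2\|v_+-v\|_\Lambda^2.$$

By the convexity of $R$, it follows that $\Theta(u_+,\psi_+;w)$ is at most $(1-\alpha)\Theta(u,\psi;w)$ plus $\alpha$ times the left-hand side of (3.4). Now (3.3) and (3.4) give

$$\Theta(u_+,\psi_+;w)\le(1-\alpha)\Gamma(u,\psi)+\tfrac12\big[\alpha^2L+2\alpha B-(1-\alpha)\beta\big]\|v-w\|^2.$$

The bracket vanishes. Maximizing over $w$ finishes the proof. ∎

In particular, step 3 of Algorithm 1.1 is well defined. To initialize the algorithm, we use $(\beta,c)=(\beta_0,c^0)$ and set

$$u^0:=T_1(c^0,c^0),\qquad\psi^0:=\psi_{c^0}.\tag{3.6}$$

**Lemma 3.3.** *For every $\hat u\in\hat U$, we have $2\Gamma_0(u^0,\psi^0)/\beta_0\le\frac32\|c^0-\hat u\|^2$.*

*Proof.* Since $L+2B=\beta_0/2$, (2.1) and (3.4) give

$$\tfrac2{\beta_0}\Theta(u^0,\psi^0;w)\le\tfrac12\|c^0-w\|^2-\|u^0-w\|^2\le\|u^0-c^0\|^2.$$

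At $w=\hat u$, the left-hand side is at least $\|u^0-c^0\|^2-\|c^0-\hat u\|^2$, because $\mathcal G(u^0;\hat u)\ge0$. The first inequality thus shows that $\|u^0-c^0\|^2\le\frac32\|c^0-\hat u\|^2$. Maximizing over $w$ in the display gives the claim. ∎

## 4 Coarse algorithm and line search

Our convergence proof does not depend on how corrections are produced. We show here that the coarse algorithm of [10] produces them after a change of its linear term.

Fix an admissible pair $(u,\psi)$. By (3.1), $\Gamma(\cdot,\psi)=\bar G+S$, where

$$S:=\bar E+\tfrac\beta2\|\cdot-c\|^2+(R+\psi)^*\circ(-\Xi).$$

As $R+\psi$ is strongly convex, $S$ is convex with Lipschitz gradient

$$\nabla S(u)=\nabla\bar E(u)+\beta(u-c)+\Xi v(u,\psi).$$

Let $I_h^H:U\to U_H$ be a bounded linear restriction to a coarse primal-dual Hilbert space, with adjoint $I_H^h$. Take coarse data $F_H,E_H,G_H,K_H$ with the same convexity and continuity properties as the fine data, and step lengths with $\tau_HL_H+\tau_H\sigma_H\|K_H\|^2<1$. Define $\bar G_H,\bar E_H,M_H,\Xi_H,\Lambda_H$ as in Section 2. The coherence condition of [10] requires that the initial coarse point $z^0$ satisfy

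$$I_h^H\partial\bar G(u)\subset\partial\bar G_H(z^0).\tag{4.1}$$

Given $g\in U$, the non-ergodic coarse algorithm [10, §4.2] solves, for $j=0,\dots,m-1$,

$$0\in\partial\bar G_H(z^{j+1})+\nabla\bar E_H(z^j)-\nabla\bar E_H(z^0)+I_h^Hg+(\Xi_H+M_H)(z^{j+1}-z^j).\tag{4.2}$$

It returns $d:=I_H^h(z^m-z^0)$. The PDMCC uses $g=\nabla\bar E(u)+\Xi u$. We use $g=\nabla S(u)$.

**Proposition 4.1.** *Suppose that $\Omega$ is closed, with projection $P_\Omega$, and that $\bar G=\delta_\Omega+\varphi$ for a continuous convex $\varphi:U\to\mathbb R$. Assume (4.1), take $g=\nabla S(u)$, and suppose $z^1\ne z^0$. Then $Q:=\sum_{j<m}\|z^{j+1}-z^j\|^2_{M_H-\Lambda_H/2}>0$, and*

$$\Gamma\big(P_\Omega(u+\theta d),\psi\big)\le\Gamma(u,\psi)-\theta Q+o(\theta)\qquad(\theta\downarrow0).$$

*Proof.* The step length condition makes $M_H-\Lambda_H$ positive definite, so $Q>0$. Test (4.2) with $z^{j+1}-z^j$, use the convexity of $\bar G_H$ and the upper bound in (2.1) for $\bar E_H$, and sum over $j$. The convexity of $\bar E_H$ then leaves

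$$\bar G_H(z^m)-\bar G_H(z^0)+\langle g,d\rangle\le-Q.$$

By (4.1), $\langle s+g,d\rangle\le-Q$ for all $s\in\partial\bar G(u)=N_\Omega(u)+\partial\varphi(u)$. In particular, $\varphi'(u;d)+\langle g,d\rangle\le-Q$.

Moreover, $\partial\varphi(u)\neq\emptyset$ and $N_\Omega(u)$ is a cone, so $d$ lies in the polar of $N_\Omega(u)$, which is the tangent cone. Hence $P_\Omega(u+\theta d)=u+\theta d+o(\theta)$. The claim follows because $\varphi+S$ is locally Lipschitz. ∎

A projected Armijo search therefore terminates with strict decrease. The hypothesis on $\bar G$ covers total variation regularization with box constraints. For any other $\bar G$, one can still test trial points and reject those that increase $\Gamma$.

## 5 Convergence analysis

We now analyse Algorithm 1.1. We derive a one-step estimate in Section 5.1, deduce bounds from it in Section 5.2, and prove the main theorem in Section 5.3. Throughout, $\hat u$ is the projection of $c^0$ onto $\hat U$, and

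$$D:=\|c^0-\hat u\|,\qquad a_k:=\frac{2\Gamma_k(u^k,\psi^k)}{\beta_k},\qquad V_k:=\|c^k-\hat u\|^2+\frac{a_k}4.$$

### 5.1 A preliminary estimate

Lowering $\beta_k$ may increase the merit. The next lemma shows that moving the centre compensates for this.

**Lemma 5.1.** *With $\lambda_k:=1/t_{k+1}\in(0,1)$ and $r_k:=\|\tilde c^k-c^0\|$, we have*

$$V_{k+1}\le(1-\gamma_k\lambda_k)V_k+\gamma_k\lambda_k\Big[D^2-\Big(1-\frac{\lambda_k}2\Big)r_k^2\Big]-\frac{\gamma_k}4\|u^{k+1}-\tilde c^k\|^2.\tag{5.1}$$

*Proof.* Drop the index $k$ from $c,\tilde c,\gamma,\lambda,r$. Write $u:=u^{k+1}$, $v:=v_k(u,\psi^{k+1})$ and $b:=2\Gamma_k(u,\psi^{k+1})/\beta_k$. Step 3 gives $\gamma\le\frac18$ and $b\le(1-8\gamma)a_k$.

*The centre.* Lemma 3.1(ii) at $w=\hat u$ gives $\|v-\hat u\|^2\le\|c-\hat u\|^2+b-\|u-c\|^2$. Expanding the squared norms of the convex combinations $\tilde c=(1-\gamma)c+\gamma v$ and $c^{k+1}=(1-\gamma\lambda)\tilde c+\gamma\lambda c^0$, we obtain

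$$\|\tilde c-\hat u\|^2\le\|c-\hat u\|^2+\gamma b-\gamma\|u-c\|^2-\gamma(1-\gamma)\|c-v\|^2,\tag{5.2}$$

$$\|c^{k+1}-\hat u\|^2=(1-\gamma\lambda)\|\tilde c-\hat u\|^2+\gamma\lambda D^2-\gamma\lambda(1-\gamma\lambda)r^2.\tag{5.3}$$

*The merit.* We have

$$u-c^{k+1}+(1+\gamma)(c-v)=(u-v)+2\gamma(c-v)+\gamma\lambda(\tilde c-c^0).$$

By the Cauchy–Schwarz inequality with weights $1,2\gamma,\gamma$, the squared norm of this vector is at most $(1+3\gamma)(\|u-v\|^2+2\gamma\|c-v\|^2+\gamma\lambda^2r^2)$. Parts (i) and (iii) of Lemma 3.1 thus give

$$a_{k+1}\le(1+3\gamma)\big(b+2\gamma\|c-v\|^2+\gamma\lambda^2r^2\big).\tag{5.4}$$

*The sum.* Insert (5.2) into (5.3), and add a quarter of (5.4). Besides $(1-\gamma\lambda)\|c-\hat u\|^2+\gamma\lambda D^2$, the following terms appear.

- The terms in $b$ total at most $\frac14(1+7\gamma)(1-8\gamma)a_k\le\frac14(1-\gamma\lambda)a_k$.
- The coefficient of $r^2$ is $-\gamma\lambda[1-\lambda(1+7\gamma)/4]\le-\gamma\lambda(1-\lambda/2)$.
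- The coefficient of $\|u-c\|^2$ is $-\gamma(1-\gamma\lambda)\le-\frac78\gamma$.
- The coefficient of $\|c-v\|^2$ is $-\gamma[(1-\gamma\lambda)(1-\gamma)-\frac12(1+3\gamma)]\le-\frac5{64}\gamma$.

Since $\|u-\tilde c\|^2\le2\|u-c\|^2+\frac1{32}\|c-v\|^2$, the last two contributions total at most $-\frac\gamma4\|u-\tilde c\|^2$. ∎

### 5.2 Uniform boundedness

We next bound the iterates and the gap in terms of $V_N$ and $\beta_N$.

**Corollary 5.2.** *The numbers $D_N:=\sqrt{V_N}$ satisfy $D_N\le\frac65D$, and $\{r_k\}$ is bounded. For all $N$ and $w\in\Omega$,*

$$\|u^N-\hat u\|\le3D_N,\qquad\mathcal G(u^N;w)\le\beta_ND_N\big(2D_N+3\|w-\hat u\|\big).\tag{5.5}$$

*Proof.* Lemma 3.3 gives $V_0\le\frac{11}8D^2$, and (5.1) gives $V_{k+1}\le\max\{V_k,D^2\}$. Hence $D_N\le\frac65D$. By (5.2), $\{\tilde c^k\}$ is then bounded, and so is $\{r_k\}$.

Let $c:=c^N$ and $v:=v_N(u^N,\psi^N)$. We have $\|c-\hat u\|\le D_N$ and $a_N+\|c-\hat u\|^2\le4D_N^2$. By Lemma 3.1(ii) at $\hat u$, both $\|u^N-c\|$ and $\|v-\hat u\|$ are at most $2D_N$. Therefore $\|u^N-\hat u\|\le3D_N$ and $\|v-c\|\le3D_N$. The same inequality at $w$ gives

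$$\tfrac2{\beta_N}\mathcal G(u^N;w)\le a_N+\|c-w\|^2-\|v-w\|^2=a_N+\|c-\hat u\|^2-\|v-\hat u\|^2+2\langle v-c,w-\hat u\rangle.$$

The right-hand side is at most $4D_N^2+6D_N\|w-\hat u\|$. ∎

It remains to bound the weights. Recall $N_*$ from (1.3).

**Lemma 5.3.** *For $N\ge1$,*

$$\beta_N\le\min\Big\{\frac{108B}{N_*}+\frac{961L}{N_*^2},\ \ \beta_0\exp\Big(-\frac19\sum_{k<N}\eta_k\Big)\Big\}.\tag{5.6}$$

*Moreover, $t_N\to\infty$.*

*Proof.* We have $\ln(1+\gamma_k)\ge\gamma_k/(1+\gamma_k)\ge\eta_k/9$, which gives the second bound.

The equation for $\alpha_k$ implies $\alpha_k^2L\le\beta_k$, and hence

$$\frac1{\alpha_k}=1+\frac{2B}{\beta_k}+\frac{\alpha_kL}{\beta_k}\le1+\frac{2B}{\beta_k}+\sqrt{\frac L{\beta_k}}.$$

Let $\phi(\beta):=\ln(\beta_0/\beta)+2B/\beta+2\sqrt{L/\beta}$. Both $\gamma$ and $2(\sqrt{1+\gamma}-1)$ are at least $\ln(1+\gamma)$, so

$$\phi(\beta_{k+1})-\phi(\beta_k)\ge\frac{\ln(1+\gamma_k)}{\alpha_k}\ge\frac{\eta_k}{9\alpha_k}.$$

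Thus $N_*\le9\phi(\beta_N)$. Since $\ln(1+s)\le\min\{s,\sqrt s\}$ for $s\ge0$, we also have

$$\ln(\beta_0/\beta)\le\ln(1+2L/\beta)+\ln(1+4B/\beta)\le\sqrt{2L/\beta}+4B/\beta.$$

Together these give $N_*\le54B/\beta_N+31\sqrt{L/\beta_N}$. By Young's inequality,

$$\beta_N\le\frac{54B}{N_*}+\frac{31\sqrt{L\beta_N}}{N_*}\le\frac{54B}{N_*}+\frac{\beta_N}2+\frac{961L}{2N_*^2},$$

which is the first bound. Finally, $\beta_N\to0$ because $N_*\ge N$, and so $t_N-1=\sum_{k<N}\gamma_k\ge\ln(\beta_0/\beta_N)\to\infty$. ∎

### 5.3 Convergence

We can now prove our main result. The cluster point argument is the usual one for Halpern's iteration; compare [24].

**Theorem 5.4.** *Let Assumption 2.1 hold. Run Algorithm 1.1 from any $c^0\in U$, with any trigger condition and any corrections permitted by step 2. Let $\hat u$ be the solution nearest to $c^0$. Then there are numbers $D_N\le\frac65\|c^0-\hat u\|$ with $D_N\to0$ such that, for all $N\ge1$ and $w\in\Omega$,*

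$$\|u^N-\hat u\|\le3D_N\qquad\text{and}\qquad\mathcal G(u^N;w)\le\beta_ND_N\big(2D_N+3\|w-\hat u\|\big),$$

*where $\beta_N$ satisfies (5.6) with $N_*\ge N$. In particular, $u^N\to\hat u$ strongly, and (1.3) holds.*

*Proof.* By Corollary 5.2 and Lemma 5.3, it only remains to show $V_N\to0$. These results show that $\{u^k\}$ is bounded and satisfies the premise of (2.2). Its weak cluster points therefore lie in $\hat U$. By weak lower semicontinuity of the norm and the choice of $\hat u$,

$$\liminf_k\|u^k-c^0\|\ge D.\tag{5.7}$$

Put $s_k:=\|u^{k+1}-\tilde c^k\|$. Then

$$D^2-r_k^2\le2D(D-r_k)\le2D\big(D-\|u^{k+1}-c^0\|\big)+2Ds_k.$$

Also $2\lambda_kDs_k-s_k^2/4\le4\lambda_k^2D^2$. Insert both inequalities into (5.1) and multiply by $t_{k+1}$. As $1-\gamma_k\lambda_k=t_k/t_{k+1}$, we obtain

$$t_{k+1}V_{k+1}\le t_kV_k+\gamma_k\zeta_k,\qquad\zeta_k:=2D\big(D-\|u^{k+1}-c^0\|\big)+\lambda_k\big(\tfrac12r_k^2+4D^2\big).$$

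Since $\lambda_k\to0$ and $\{r_k\}$ is bounded, (5.7) gives $\limsup_k\zeta_k\le0$. Summation yields

$$V_N\le\frac{V_0+\sum_{k<N}\gamma_k\zeta_k}{1+\sum_{k<N}\gamma_k}.$$

The denominator tends to infinity, so $\limsup_NV_N\le0$. ∎

**Corollary 5.5.** *In the setting of Theorem 5.4, the following hold.*

*(i) For every bounded $\mathcal B\subset\Omega$ containing $\hat u$, we have $\sup_{w\in\mathcal B}\mathcal G(u^N;w)=o(1/N)$.*

*(ii) If $\operatorname{dom}G^*$ has finite diameter $\Delta$, as it does for discrete total variation, then*
$$J(x^N)-\min J\le\beta_ND_N(2D_N+3\Delta).$$

*(iii) If $\eta_k\ge\eta>0$ at least once in every $n$ consecutive iterations, then $\beta_N\le\beta_0e^{-\eta\lfloor N/n\rfloor/9}$. The gap then converges linearly, with a contraction factor independent of $L$ and $K$.*

*Proof.* Parts (i) and (iii) follow from (5.6) and $D_N\to0$. For (ii), the Fenchel–Young inequality gives

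$$J(x^N)-J(\hat x)\le\sup_{y\in\operatorname{dom}G^*}\mathcal G\big(u^N;(\hat x,y)\big),$$

and each such $y$ satisfies $\|(\hat x,y)-\hat u\|\le\Delta$. ∎

**Example 5.6** (Quadratic problems). Let $E=0$ and $\psi^k=0$. Let $F$ and $G^*$ be quadratic with Hessians $\mu\,\mathrm{Id}$ and $\nu\,\mathrm{Id}$, where $\mu,\nu\ge0$. This includes linear equality constraints. Then $\Gamma$ is the duality gap of a strongly convex-concave quadratic, so its minimum is zero. Its Hessian is block diagonal, with blocks proportional to $s\,\mathrm{Id}+K^*K$ and $s\,\mathrm{Id}+KK^*$, where $s=(\mu+\beta)(\nu+\beta)$.

Suppose the correction applies multigrid cycles that contract the energy norm errors of these two systems by a factor $q<1$, uniformly in $s$ and the mesh. Then we may take $\eta_k\ge1-q^2$, and Corollary 5.5(iii) gives a mesh-independent linear rate.

## 6 Tolerances of the original line search

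We finally determine how far the hypothesis of [10] can be weakened without changing the algorithm.

The PDMCC fixes step lengths with $\tau L+\tau\sigma\|K\|^2<1$. With $\beta=0$, it sets $u_+^k:=T(u^k,u^k)$ and $u^{k+1}:=u_+^k+e^k$. Outside the trigger set $\mathcal I$ we have $e^k=0$, and there we put $\varepsilon_k=\rho_k=0$.

For $k\in\mathcal I$, the correction is $e^k=\theta_kd^k$, where $d^k$ is the coarse direction. With $\Phi^k:=\bar G+\bar E+\langle\Xi u_+^k,\cdot\rangle$, it is a descent step, $[\Phi^k]'(u_+^k;e^k)\le0$, that passes the test [10, §5.1]

$$\Phi^k(u_+^k+e^k)+\frac12\|e^k\|_M^2+\frac1{2\varepsilon_k}\|e^k\|_W^2\le\Phi^k(u_+^k)+\kappa[\Phi^k]'(u_+^k;e^k)+\frac{\rho_k}2.\tag{6.1}$$

Here $\kappa\in(0,1)$, and $W$ is a fixed positive multiple of $(M-\Xi)(M-\Xi)^*$. The linearized test of [10, §5.2] implies (6.1), by (2.1). The operators $M$, $M-\Lambda$ and $W$ all induce equivalent norms on $U$, the last because $M-\Xi$ is block triangular and invertible.

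### 6.1 Sufficiency

The proof views corrections as relative errors. For the proximal point method, square-summable relative errors were treated by Han and He [12].

**Theorem 6.1.** *Suppose that*

$$\sum_{k\in\mathcal I}\big(\varepsilon_k^2+\rho_k+\sqrt{\varepsilon_k\rho_k}\big)<\infty.\tag{6.2}$$

*Then the PDMCC iterates converge weakly to a point of $\hat U$. Their averages $\tilde u^N:=\frac1N\sum_{k=1}^Nu^k$ satisfy $\mathcal G(\tilde u^N;w)\le C_w/N$ for all $w\in\Omega$, with $C_w$ bounded on bounded sets.*

Summable tolerances satisfy (6.2), so this theorem covers all those allowed in [10].

*Proof.* Put $p_k:=\|u_+^k-u^k\|_{M-\Lambda}$. Lemma 2.2 and (2.1) give

$$2\mathcal G(u_+^k;w)+\|u_+^k-w\|_M^2+p_k^2\le\|u^k-w\|_M^2.\tag{6.3}$$

By (2.3), $\nabla\bar E(u_+^k)-\nabla\bar E(u^k)-M(u_+^k-u^k)$ is a subgradient of $\Phi^k$ at $u_+^k$, with norm $O(p_k)$. So (6.1) implies $\|e^k\|_M^2\le C_0\varepsilon_k(p_k\|e^k\|_M+\rho_k)$ for a constant $C_0$. Solving this quadratic inequality gives a constant $C$ with

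$$\|e^k\|_M\le C\big(\varepsilon_kp_k+\sqrt{\varepsilon_k\rho_k}\big).\tag{6.4}$$

Take any $\hat u\in\hat U$ and put $n_k:=\|u^k-\hat u\|_M$. By (6.3), $\|u_+^k-\hat u\|_M^2+p_k^2\le n_k^2$. The triangle and Cauchy–Schwarz inequalities now give

$$n_{k+1}\le\sqrt{1+C^2\varepsilon_k^2}\;n_k+C\sqrt{\varepsilon_k\rho_k}.$$

By (6.2), $\{n_k\}$ is bounded and has summable positive increments, so it converges. In particular, $u^k$, $u_+^k$ and $e^k$ are bounded. For some constants $C'$ and $C''$, (6.4) and Young's inequality then yield

$$n_{k+1}^2\le n_k^2-p_k^2+C'\|e^k\|_M\le n_k^2-\tfrac12p_k^2+C''\big(\varepsilon_k^2+\sqrt{\varepsilon_k\rho_k}\big).$$

Hence $\sum_kp_k^2<\infty$, and (6.4) gives $\sum_k\|e^k\|<\infty$.

As $p_k\to0$, (6.3) shows $\limsup_k\mathcal G(u_+^k;w)\le0$. By (2.2), all weak cluster points of $\{u_+^k\}$, and hence of $\{u^k\}$, lie in $\hat U$. Since $n_k$ converges for each $\hat u\in\hat U$, Opial's lemma gives weak convergence.

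Finally, (6.1) gives

$$\mathcal G(u^{k+1};w)\le\mathcal G(u_+^k;w)+\tfrac12\rho_k+\langle\Xi(w-u_+^k),e^k\rangle.$$

Also $\|u^{k+1}-w\|_M^2\le\|u_+^k-w\|_M^2+O(\|e^k\|)$, uniformly for bounded $w$. Inserting these into (6.3) and summing bounds $\sum_{k=1}^N\mathcal G(u^k;w)$ from above, uniformly in $N$ and bounded $w$. Jensen's inequality finishes the proof. ∎

### 6.2 Necessity

The next example lets admissible corrections push the iterates along the solution set.

**Theorem 6.2.** *Let $\varepsilon_k>0$ be nonincreasing with $\sum_k\varepsilon_k^2=\infty$, and let $\rho_k\ge0$ and $\kappa\in(0,1)$ be arbitrary. There exist a problem satisfying Assumption 2.1, coherent coarse problems, an initial point, and step lengths satisfying (6.1), for which the PDMCC iterates with $\mathcal I=\mathbb N$ are unbounded.*

*Proof.* Let $X=Y=\ell^2$ with orthonormal basis $f_0,f_1,\dots$. Take $F=E=0$, $G=\delta_{\{0\}}$ and $\tau=\sigma=1$. Define $Kf_0:=0$, and $Kf_i:=\omega_if_i$ with $\omega_i:=2^{-i-1}$ for $i\ge1$. Then $\bar G=0$ and $0\in\hat U$.

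*The corrections.* Write $\Xi u_+^k=(p,q)$, so that $p,q\perp f_0$, and put

$$d^k=(d_x,d_y):=\big(-p+\|p\|f_0,\ -q+\|q\|f_0\big).$$

To obtain this from (4.2), take identity transfer operators, $z^0=u_+^k$, $m=1$, $E_H=0$, $K_H=0$ and $\tau_H=\sigma_H=2$. Let $F_H$ and $G_H^*$ be the indicators of $x_+^k+\mathbb Rd_x$ and $y_+^k+\mathbb Rd_y$. Iteration-dependent indicators are also used in [10, §7.2]. Condition (4.1) holds because $\partial\bar G=\{0\}$. The coarse step projects $-2p$ onto $\mathbb Rd_x$ and $-2q$ onto $\mathbb Rd_y$, and so returns $d^k$.

The function $\Phi^k$ is linear, with $\Phi^k(d^k)=-\|\Xi u_+^k\|^2$, and $\|d^k\|^2=2\|\Xi u_+^k\|^2$. Hence (6.1) holds for

$$\theta_k:=\vartheta\varepsilon_k,\qquad\vartheta:=\frac{1-\kappa}{\varepsilon_0\|M\|+\|W\|}.$$

*The components $i\ge1$.* Let $u_i=(x_i,y_i)\in\mathbb R^2$, and let $\Xi_i$ be the corresponding block of $\Xi$. The PDPS step maps $u_i$ to $(\mathrm{Id}-\Xi_i)u_i-(0,2\omega_i^2y_i)$. The correction then multiplies by $\mathrm{Id}-\theta_k\Xi_i$. As $\Xi_i$ is skew, $\mathrm{Id}-\theta\Xi_i$ never shortens a vector. Bernoulli's inequality thus gives

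$$|u_{+,i}^k|\ge(1-2\omega_i^2)^{k+1}|u_i^0|\ge\tfrac12|u_i^0|\qquad(k<4^i).$$

In particular, $\|\Xi u_+^k\|\ge2^{-i-2}|u_i^0|$ for these $k$.

*The component $i=0$.* The PDPS leaves it unchanged, while correction $k$ increases $x_0+y_0$ by at least $\vartheta\varepsilon_k\|\Xi u_+^k\|$. Grouping the indices $4^{i-1}\le k<4^i$, the total increase is at least

$$\frac{3\vartheta}{16}\sum_{i\ge1}2^i\varepsilon_{4^i}|u_i^0|.$$

By monotonicity, $\sum_{i\ge1}4^i\varepsilon_{4^i}^2\ge\frac13\sum_{k\ge4}\varepsilon_k^2=\infty$. So $\{2^i\varepsilon_{4^i}\}\notin\ell^2$. By the uniform boundedness principle, the displayed series diverges for some $u^0\in U$. ∎

Consider corrections on every iteration, nonincreasing $\varepsilon_k$, and $\sum_k\sqrt{\rho_k}<\infty$. Theorems 6.1 and 6.2 show that convergence of the PDMCC is then guaranteed if and only if $\sum_k\varepsilon_k^2<\infty$. For $\varepsilon_k=(k+1)^{-p}$, the exact condition is $p>1/2$, in place of $p>1$.

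## 7 Conclusions

The line search of the PDMCC needs decaying tolerances, whereas descent on $\Gamma$ needs none and yields stronger convergence. The price is three evaluations of each proximal map per iteration instead of one, together with function values. The number of gradient evaluations in the fine step is unchanged.

Our absolute constants are not optimized and exceed those of the plain PDPS, and we make no claim about running times. The linear rate of Corollary 5.5(iii) is conditional on the quality of the corrections, although that quality can be measured during the computation. Proving uniform contraction of $\Gamma$ for specific nonsmooth coarse models remains a separate problem.

## References

[1] A. Ang, H. De Sterck, S. Vavasis, MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization, *SIAM J. Optim.* 34 (2024).

[2] R. I. Boţ, E. R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, arXiv:1609.01627.

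[3] R. I. Boţ, D.-K. Nguyen, C. Zong, Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints, 2025.

[4] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[5] Y. Chen, G. Lan, Y. Ouyang, Optimal primal-dual methods for a class of saddle point problems, *SIAM J. Optim.* 24 (2014).

[6] C. Clason, T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, SIAM, 2026.

[7] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).

[8] L. Condat, A. Sadiev, P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245.

[9] O. Fercoq, Proximal gradient descent on the smoothed duality gap to solve saddle point problems, arXiv:2511.03442.

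[10] F. Guerra, T. Valkonen, Primal-dual multigrid methods for nonsmooth optimization, arXiv:2608.04848.

[11] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967).

[12] D. Han, B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.* 263 (2001).

[13] Y. He, R. D. C. Monteiro, An accelerated HPE-type algorithm for a class of composite convex-concave saddle-point problems, *SIAM J. Optim.* 26 (2016).

[14] V. Hovhannisyan, P. Parpas, S. Zafeiriou, MAGMA: Multilevel accelerated gradient mirror descent algorithm for large-scale convex composite minimization, *SIAM J. Imaging Sci.* 9 (2016).

[15] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021).

[16] S. G. Nash, A multigrid approach to discretized optimization problems, *Optim. Methods Softw.* 14 (2000).

[17] Yu. Nesterov, Excessive gap technique in nonsmooth convex minimization, *SIAM J. Optim.* 16 (2005).

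[18] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[19] H. Sadeghi, S. Banert, P. Giselsson, Forward-backward splitting with deviations for monotone inclusions, preprint, 2021.

[20] M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999).

[21] A. Themelis, P. Patrinos, SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators, *IEEE Trans. Automat. Control* 64 (2019).

[22] Q. Tran-Dinh, O. Fercoq, V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, *SIAM J. Optim.* 28 (2018).

[23] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* 38 (2013).

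[24] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.* 58 (1992).
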